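# Exact Solvability Conditions for Mixed-Triggered Reliable Control of Nominally Stabilizable Singular Networked Cascade Systems under State-Bounded Random Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murugesan and Liu gave sufficient conditions for admissibility and dissipativity of a mixed-triggered singular networked cascade control system (NCCS) under faults, saturation and state-bounded random attacks. Their conditions force the primary plant to be stable. We obtain necessary and sufficient conditions, assuming that the cascade has a stabilizing dissipative design when the network is absent and that the time-triggered mode has positive probability. Let $a$ be the spectral abscissa of the primary plant, $h$ the sampling period and $\bar\beta\in(0,1)$ the attack probability. For the sector model of saturation, mean-square stabilization is possible if and only if $\bar\beta e^{2ah}<1$. For true saturation, with a regular open-loop pencil and small secondary initial data, it is possible if and only if $a\le0$. The controllers are dynamic and nonlinear. If the secondary output is measured, they keep the full dissipativity margin of the network-free design on every sample path, for small disturbances in the case of true saturation.

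## I. INTRODUCTION

A cascade controller regulates a primary plant through a secondary plant that has its own feedback loop. In an NCCS the primary measurements travel over a network. Du, Yue and Hu [2] treated the case in which the secondary plant is a singular system with state delay.

Liu et al. [3] combined a random choice between time and event triggering with saturation and deception attacks. Murugesan and Liu [1] extended this model to singular plants, faults and $(\mathcal Q,\mathcal S,\mathcal R)$-dissipativity; see also [4]. Denial-of-service attacks on saturated NCCSs were studied in [5], and Bernoulli deception attacks on discrete-time systems in [6]. These works give sufficient matrix inequalities, whose infeasibility does not show that the problem is unsolvable.

Sharp limits are known for simpler channels. When packets are erased with probability $\bar\beta$ and the receiver knows which ones, the critical quantity is $\bar\beta e^{2ah}$ [7], [8]. Forged packets carry no such label, and decoding by redundancy requires fewer than half of the data to be corrupted [9]. Bounded inputs restrict global stabilization to plants without exponentially unstable modes [10]; see [11] for bounded inputs over lossy channels.

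To our knowledge, no exact condition was available for the model of [1]. Given a nominal design, that is, suitable gains for the cascade without the network, and a time-triggered mode of positive probability, we prove the following.

- (i) For the sector model of saturation, state-bounded deception has exactly the erasure threshold $\bar\beta e^{2ah}<1$, even when most packets are forged. The delay bound, trigger threshold, attack gain and partial faults do not affect it.
- (ii) For true saturation and small secondary initial data, every $\bar\beta<1$ is tolerated if $a\le0$. If $a>0$ and the open-loop pencil is regular, no $\bar\beta>0$ is tolerated, even locally.
- (iii) If the secondary output is measured, the network costs nothing in dissipativity. Under true saturation this holds for small disturbances.

Unlike the static law of [1], our controllers are dynamic and nonlinear and use an exact model of the primary plant. We borrow the local model from model-based networked control [12], the rejection of candidates by data from unfalsified control [13], and short candidate lists from list decoding [14]. The main new step is a voting rule that limits how often an attacker can reset the model, together with a renewal estimate that reaches the erasure threshold.

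## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Cascade Control System

The plants are those of [1]:

$$\dot x_1=A_1x_1+B_1y_2,\qquad y_1=C_1x_1+D_1w,\tag{1}$$

$$\mathcal E\dot x_2=A_2x_2+A_3x_\theta+B_2(u_2-\psi)+B_3w,\qquad y_2=C_2x_2+D_2w.\tag{2}$$

Here $x_1\in\mathbb R^{n}$, $x=(x_1,x_2)$ and $x_\theta(t)=x_2(t-\theta(t))$. The unknown delay is absolutely continuous, with $0\le\theta\le\bar\theta$ and $\dot\theta\le\lambda$, where $\bar\theta>0$ and $0\le\lambda<1$. We write $a$ for the largest real part of an eigenvalue of $A_1$.

The initial data and the locally bounded disturbance $w$ are deterministic. The initial history $\phi$ of $x_2$ is bounded, $\mathcal E\phi$ is Lipschitz, and $\|\phi\|=\sup|\phi|+\operatorname{ess\,sup}|(\mathcal E\phi)'|$. Solutions are locally bounded, $x_1$ and $\mathcal Ex_2$ are absolutely continuous, and the algebraic part of (2) holds at every time.

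We distinguish two actuator models.

- **Sector model:** $\psi$ is any signal with $|\psi|^2\le\epsilon|u_2|^2$, where $0\le\epsilon<1$.
- **True saturation:** $u_2-\psi=\operatorname{sat}(u_2)$, with limits $\Xi_i>0$.

The proof in [1] uses the sector model. True saturation violates its inequality for large $u_2$.

### B. Problem formulation

Let $t_k=kh$, $W>0$ and $\mu\in[0,1)$. The event generator starts from $v_0=x_1(0)$. It keeps $v_k=v_{k-1}$ if
$$|v_{k-1}-x_1(t_k)|_W^2\le\mu|x_1(t_k)|_W^2,$$
and otherwise updates to $v_k=x_1(t_k)$. The value delivered for period $k$ is

$$\hat x_k=\beta_kf_k+(1-\beta_k)\big(\alpha_kx_1(t_k)+(1-\alpha_k)v_k\big).\tag{3}$$

The Bernoulli variables, written in [1] as functions of $t$, are drawn once per period. They are independent, with means $\bar\alpha\in(0,1]$ and $\bar\beta\in(0,1)$. The primary controller receives $(k,\hat x_k)$ by time $t_k+\bar\tau$. It is not told $\alpha_k$, $\beta_k$ or the age of $v_k$. The attack is arbitrary subject to
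$$|f_k|\le\sup\{|Fx_1(s)|:s\ge0,\ |s-t_k|\le\bar\tau\},$$
which includes the delayed nonlinearity of [1].

As in [1], the primary control $u_1$ reaches the secondary controller as $\mathbb Gu_1$. The diagonal fault matrix may be unknown and time-varying, with entries in $[0,1]$ and $\mathbb G(t)\ne0$. The secondary controller also measures $x_2$. Some conclusions use the additional condition

**(M)** $y_2$ is measured by the secondary controller, or $B_1D_2=0$.

All signals are adapted to a filtration $\mathcal F_t$. The pair $(\alpha_k,\beta_k)$ is $\mathcal F_{t_k}$-measurable, and the pairs with $t_k>t$ are independent of $\mathcal F_t$. Thus $f,\theta,\psi,\mathbb G$ may depend on the whole past. Our estimates hold for every adapted solution, uniformly in these four signals. In impossibility statements, a controller is any pair of causal laws that determines the solution causally.

Fix $\mathcal Q\le0$, $\mathcal S$, $\mathcal R=\mathcal R^T$ and $\gamma>0$. Strict dissipativity means that, from zero initial data and for all $t\ge0$,

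$$\int_0^t\Phi(y_1,w)\,ds\ge0,\qquad \Phi(y,w)=y^T\mathcal Qy+2y^T\mathcal Sw+w^T(\mathcal R-\gamma I)w.\tag{4}$$

Both of our secondary controllers have the form

$$\dot z=A_1z+B_1\tilde y_2,\qquad z(0)=0,\qquad u_2=K_1z+K_2x_2.\tag{5}$$

Here $\tilde y_2=y_2$ if $y_2$ is measured, and $\tilde y_2=C_2x_2$ otherwise. The state $z$ is right-continuous and may jump by $\Delta_j$ at $t_j$. Put
$$J(t)=\sum_{t_j\le t}e^{-\kappa(t-t_j)}|\Delta_j|,\qquad q(t)=e^{-\kappa t}\|\phi\|+\Big(\int_0^te^{-2\kappa(t-s)}|w|^2ds\Big)^{1/2}.$$

**Definition 2.1.** The pair $(K_1,K_2)$ is a *nominal design* if the loop (2), (5), with the sector model, has the following properties.

1. The pair $(\mathcal E,A_2+B_2K_2)$ is regular and impulse free, and the loop has a unique solution when $\psi=0$.
2. For some $M_0,\kappa>0$, both choices of $\tilde y_2$ and all jumps,
$$|z(t)|\le M_0\big(J(t)+q(t)\big),\qquad |x_2(t)|\le M_0\big(J(t)+q(t)+\sup_{[0,t]}|w|\big).\tag{6}$$
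3. With $\tilde y_2=y_2$, $\phi=0$ and no jumps, (4) holds for the output $C_1z+D_1w$.

This definition involves no network parameter. It asks that the feedback $K_1x_1+K_2x_2$ over a perfect link be exponentially input-to-state stable and dissipative.

To verify it, let $\mathbf E=\operatorname{diag}(I,\mathcal E)$ and consider
$$V=|\mathbf Ex|_P^2+\int_{t-\theta(t)}^t|x_2|_{Q_a}^2+\int_{t-\bar\theta}^t\Big(|x_2|_{Q_b}^2+(s-t+\bar\theta)\big(|x_2|_{Z_a}^2+|\mathcal E\dot x_2|_{Z_b}^2\big)\Big)ds,$$
with $P,Q_a>0$ and $Q_b,Z_a,Z_b\ge0$. Let $\mathcal DV$ be its formal derivative along (1), (2) under $u_2=K_1x_1+K_2x_2$, with $\dot\theta$ replaced by $\lambda$.

**Lemma 2.2.** (a) Suppose that, for some $c>0$,
$$\mathcal DV-\Phi(y_1,w)\le-c\big(|x|^2+|x_\theta|^2\big)\tag{7}$$
for all $\theta\in[0,\bar\theta]$, all $x_1,w,\psi$ and all histories of $x_2$ that satisfy the sector bound and the algebraic part of (2) at the current time. Then $(K_1,K_2)$ is a nominal design.

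(b) Write (1), (2) as $\mathbf E\dot x=\mathbf Ax+\mathbf A_\theta x_\theta+\mathbf B(u_2-\psi)+\mathbf B_ww$, $y_1=\mathbf Cx+D_1w$. Let $\operatorname{He}X=X+X^T$ and $\bar{\mathcal Q}=(-\mathcal Q)^{1/2}$. Suppose that an invertible $X$, a matrix $Y$, $\hat Q>0$ and $\tau>0$ satisfy
$$\mathbf EX=(\mathbf EX)^T\ge0,\qquad\begin{bmatrix}\Omega&\Gamma^T\\ \Gamma&-\operatorname{diag}(\hat Q,\tau I,I)\end{bmatrix}<0,$$
where
$$\Omega=\begin{bmatrix}\operatorname{He}(\mathbf AX+\mathbf BY)&\mathbf A_\theta\hat Q&-\tau\mathbf B&\mathbf B_w-X^T\mathbf C^T\mathcal S\\ *&-(1-\lambda)\hat Q&0&0\\ *&*&-\tau I&0\\ *&*&*&\gamma I-\mathcal R-\operatorname{He}(D_1^T\mathcal S)\end{bmatrix},$$
$$\Gamma=\begin{bmatrix}[0\ \ I]X&0&0&0\\ \sqrt\epsilon\,Y&0&0&0\\ \bar{\mathcal Q}\mathbf CX&0&0&\bar{\mathcal Q}D_1\end{bmatrix}.$$
Then (7) holds for $[K_1\ K_2]=YX^{-1}$.

The proof uses standard descriptor arguments, as in [15], and is in Appendix A.

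**Lemma 2.3.** Let $d$ be an integer with $(d-1)h\ge\bar\tau$. Some primary controller makes $p_k:=\hat x_{k-d}$ known to the secondary controller at time $t_k$, for every allowed fault.

*Proof.* Divide $[t_{k-1},t_k)$ into $n$ equal parts. In part $i$, send $u_1=|p_k|(1,\dots,1)^T$ for the fraction $\frac12+\frac1\pi\arctan p_k^i$ of the time, and zero afterwards. Since $\mathbb G(t)\ne0$, the signals $u_1$ and $\mathbb Gu_1$ vanish at the same times. Silence means $p_k=0$, and otherwise the pulse widths determine $p_k$. ∎

We use this primary controller throughout. Call step $k$ *clean* if $\beta_{k-d}=0$, and *fresh* if also $\alpha_{k-d}=1$. For $k\ge2d$, put $I_k=[t_{k-2d},t_k)$ and $Z_k=\sup_{I_k}|z|$.

The trigger gives $(1-\sqrt\mu)|x_1(t_k)|_W\le|v_k|_W\le2|x_1(t_k)|_W$. Hence there is a known $\bar F\ge1$ such that

$$|p_k|\le\bar F\sup_{I_k}|x_1|\ \text{ at all steps},\qquad |x_1(t_{k-d})|\le\bar F|p_k|\ \text{ at clean steps}.\tag{8}$$

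Both bounds hold at all steps with $v_{k-d}$ in place of $p_k$.

**Lemma 2.4.** Let $\mathcal N$ be the real spectral subspace of $A_1$ for its eigenvalues on the imaginary axis. There is $c_s>0$ such that, for every integer $l\ge n$ and every $\eta\in\mathcal N$, some $\Delta_{l+1},\dots,\Delta_{2l}\in\mathcal N$ satisfy
$$\sum_je^{-A_1t_j}\Delta_j=\eta,\qquad|\Delta_j|\le c_s|\eta|/l.$$

*Proof.* The matrices $\big[\frac1l\sum_{j=l+1}^{2l}(j/l)^{i+i'}\big]_{0\le i,i'<n}$ are positive definite. They converge to the positive definite matrix $[\int_1^2s^{i+i'}ds]$, so their inverses are bounded. Hence there are polynomials $P_l$ of degree below $n$, with bounded coefficients, such that the weights $\omega_j=P_l(j/l)/l$ satisfy $\sum_j\omega_j=1$ and $\sum_j\omega_jj^i=0$ for $1\le i<n$.

On $\mathcal N$, split $A_1=A_s+A_0$ into commuting semisimple and nilpotent parts, and take $\Delta_j=\omega_je^{A_st_j}\eta$. The function $e^{A_st}$ is bounded, and $\sum_j\omega_je^{-A_0t_j}=I$. ∎

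## III. MAIN RESULTS

We first treat the actuator model used in the proof of [1, Theorem 3.1].

**Theorem 3.1.** Consider the NCCS of Section II with the sector model, and assume that a nominal design exists. If
$$\bar\beta e^{2ah}<1,\tag{9}$$
then there is a causal jump rule for (5) with the following properties, for some $C,\sigma>0$.

- (i) The secondary loop is regular and impulse free. For $w=0$,
$$\mathbb E|x(t)|^2\le Ce^{-\sigma t}\big(|x_1(0)|^2+\|\phi\|^2\big).\tag{10}$$
- (ii) From zero initial data, $\mathbb E\int_0^\infty|y_1|^2\le C\int_0^\infty|w|^2$.
- (iii) Under (M), the response from zero initial data is that of the feedback $u_2=K_1x_1+K_2x_2$ over a perfect link. In particular, (4) holds on every sample path with the nominal margin $\gamma$.

If (9) fails, then no controller achieves $\mathbb E|x(t)|^2\to0$, with $w=0$, for all allowed attacks and delays and all sufficiently small initial data.

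*Proof.* See Appendix B. ∎

**Comparison with [1].** First, the LMI of [1, Theorem 3.1] forces $a<0$. In the notation of [1], evaluate it on the vector whose first thirteen blocks equal $v\ne0$ and whose other blocks vanish. The terms in $\hat Q_i,\hat R_i,\hat{\mathbb U}_{ij}$ cancel, leaving $2v^TA_1X_1v+\mu v^T\hat Wv<0$. So $A_1$ is Hurwitz, and (9) holds automatically.

Second, the strict Lyapunov–Krasovskii inequality that this LMI is meant to certify supplies a nominal design. In that inequality take a constant history of $x_1$, zero trigger error and $f=0$. The integral terms in $x_1$ cancel or vanish. The remaining network terms, including the variances, are nonnegative. Dropping them leaves (7) for the gains $((1-\bar\beta)\mathbb G\mathcal K_1,\mathcal K_2)$. We compare with the inequality itself because the printed matrix omits the term $\bar\theta Z_1$ of its derivative.

Thus the hypotheses of Theorem 3.1 are weaker than that certificate, apart from (M) in part (iii). Some condition like (M) is needed for a pathwise statement. If $B_3=0$, $f=0$ and $y_2$ is not measured, the controller learns nothing about $w$ during an initial run of attacks. Scaling $w$ then shows that pathwise (4) requires the uncontrolled primary plant to be dissipative.

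Under true saturation the exact condition is different. If the algebraic loop has several branches, the positive part of the next theorem refers to the unsaturated one.

**Theorem 3.2.** Consider the NCCS of Section II with true saturation, and assume that a nominal design exists for $\epsilon=0$. If $a\le0$, there are $\rho,\sigma>0$ and a causal jump rule for (5) with the following properties whenever $\|\phi\|\le\rho$ and $\sup|w|\le\rho$.

- (i) For every $x_1(0)$, the actuator never saturates.
- (ii) For $w=0$, (10) holds, with $C$ depending on a bound for $|x_1(0)|$.
- (iii) Under (M), conclusion (iii) of Theorem 3.1 holds.

If $a>0$ and $(\mathcal E,A_2+A_3)$ is regular, then for every controller there are arbitrarily small initial data for which $\mathbb E|x(t)|^2\to\infty$, with $w=0$, $f=0$ and $\theta=0$.

*Proof.* **Necessity.** Take $w,f,\theta,\phi$ equal to zero and a fixed fault. The cascade is then a regular descriptor system. Its Weierstrass form gives a coordinate $\eta=T_+\mathbf Ex$ with
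$$\dot\eta=A_+\eta+B_+\operatorname{sat}(u_2),$$
where $A_+$ carries all finite eigenvalues in the open right half-plane. The map $T_+\mathbf E$ is injective on the corresponding spectral subspace.

Choose $P_+>0$ with $\operatorname{He}(P_+A_+)=I$. Then $\frac d{dt}|\eta|_{P_+}^2\ge|\eta|^2-c|\eta|$. So $\eta$ diverges, whatever the control, once $|\eta|$ exceeds a fixed radius.

Let $v\ne0$ lie in the real span of the real and imaginary parts of an unstable eigenvector of $A_1$. Run the system from $x_1(0)=\pm v$ with the same random variables. On the event $\beta_0=\dots=\beta_{k-1}=1$, the controllers see identical data before $t_k$. The two values of $\eta(t_k)$ therefore differ by $2T_+\mathbf E(e^{A_1t_k}v,0)$, whose norm tends to infinity with $k$. For large $k$, one of the two solutions diverges with probability at least $\bar\beta^k/2$. Fatou's lemma gives the claim.

**The controller.** Let $a\le0$, and let $\Pi$ be the spectral projection onto $\mathcal N$. All jumps will lie in $\mathcal N$. Define the *guess* $g_k=\sum_{j\le k}e^{-A_1t_j}\Delta_j$, and put $g^*=\Pi x_1(0)$ and $e=x_1-z$. For $w=0$, the component $(I-\Pi)e$ decays exponentially, and
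$$\Pi e(t)=e^{A_1t}(g^*-g_k),\qquad t_k\le t<t_{k+1}.\tag{11}$$

A *stage* starting at step $l$ with target $g$ ends at step $4l$. It moves the guess to $g$ during steps $l+1,\dots,2l$ by Lemma 2.4, and then makes no jumps. Its *window* is $3l<j\le4l$. Its *score* is the maximum of $|p_j|$ over the window.

Let $\pi_0=\bar\alpha(1-\bar\beta)$ and $m=\lfloor2/\pi_0\rfloor$. A *round* starting at step $k$ consists of $m+2$ consecutive stages and ends at $k'=4^{m+2}k$. The first round starts at $\max(n,4d)$.

1. The first stage has target $g_k$. Each step $j$ of its window proposes the vector
$$g_k+e^{-A_1t_{j-d}}\Pi\big(p_j-z(t_{j-d})\big).$$
2. If $|p_j|\le\bar FZ_j$ throughout this window, the list is empty. Otherwise, list the vectors of norm at most $\rho k/(2c_s)$ that were proposed at least $\pi_0k/2$ times. Pad the list to length $m$ with copies of $g_k$.
3. Run one stage for each list entry. Run the last stage with an entry of least score as its target.

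**Parts (i) and (iii).** All targets up to this round have norm at most $\rho k/(2c_s)$, so all jumps have norm at most $\rho$. By (6), the solution with $\psi=0$ satisfies $|u_2|\le c\rho$, with $c$ independent of $\rho$. Choosing $c\rho<\min_i\Xi_i$ proves (i).

Under (M) and zero initial data, $z=x_1$ until the first nonzero jump. By (8), the list then contains only copies of zero. Hence no such jump occurs, which proves (iii).

**Part (ii).** Let $w=0$. At the start of a round, put
$$b_k=|g^*-g_k|+J(t_k)+q(t_k)+|(I-\Pi)e(t_k)|.$$
On $\mathcal N$ we have $\|e^{A_1t}\|\le c(1+|t|)^n$ for all real $t$. The first stage has no jumps. By (6), (8) and (11), all its proposals lie within $ck^{2n}b_k$ of $g_k$. All jumps of the round therefore have norm at most $ck^{2n}b_k$. Consequently, on every sample path,
$$\sup_{t_k\le t\le t_{k'}}|x(t)|+b_{k'}\le ck^{3n}b_k.\tag{12}$$

If $j$ is in a window, then $I_j$ begins at least $kh/2$ after the last jump. On the closure of $I_j$ we thus have
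$$|z|+J+q+|(I-\Pi)e|\le\varepsilon_k:=ce^{-\sigma_1k}b_k$$
for some $\sigma_1>0$.

Call the round *good* if at least a fraction $\pi_0/2$ of each window is fresh. This event is independent of $\mathcal F_{t_k}$. By Hoeffding's inequality, it fails with probability at most $(m+2)e^{-\pi_0^2k/2}$. In a good round, (8) and (11) give, for each stage with target $g$,
$$\text{score}\le c\big(k^n|g^*-g|+\varepsilon_k\big),\qquad|g^*-g|\le ck^n(\text{score}+\varepsilon_k).\tag{13}$$

Suppose that the round is good and that $|g^*|\le\rho k/(2c_s)$. There are two cases.

- If $|p_j|\le\bar FZ_j$ throughout the first window, the final target is $g_k$, whose first score is at most $\bar F\varepsilon_k$.
- Otherwise $g^*$ is on the list, because every fresh step proposes it. Its score, and hence the least score, is at most $c\varepsilon_k$.

In both cases (13) gives $b_{k'}\le ck^n\varepsilon_k$. Together with (12), this yields
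$$\mathbb Eb_{k'}^2\le ck^{6n}\big(e^{-2\sigma_1k}+e^{-\pi_0^2k/2}\big)\mathbb Eb_k^2\le e^{-\sigma_2k}\,\mathbb Eb_k^2$$
for some $\sigma_2>0$ and all $k$ beyond a value determined by a bound for $|x_1(0)|$. The finitely many earlier rounds are covered by (12). Since $k'/k$ is constant, applying (12) within each later round proves (10). ∎

## IV. NUMERICAL EXAMPLE

Take the boiler–turbine data of [1], with the first entry of $A_1$ replaced by $a\in[-1,1]$:
$$\mathcal E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad A_1=\begin{bmatrix}a&0\\-1&-2\end{bmatrix},\quad A_2=\begin{bmatrix}1.3&1\\0.2&0\end{bmatrix},\quad A_3=\begin{bmatrix}0.2&0.1\\0.2&1\end{bmatrix}.$$
The other matrices are $B_1=[0.2\ \ 0.1]^T$, $B_2=[0.2\ \ 1]^T$, $B_3=[-0.4\ \ 0.1]^T$, $C_1=[0\ \ 0.1]$, $C_2=[-0.3\ \ 0.1]$, $D_1=0.2$ and $D_2=0.1$. As in [1], let $\mathcal Q=\mathcal S=-0.8$, $\mathcal R=1.5$, $\gamma=0.1$, $\epsilon=0.2$, $\lambda=0.05$ and $h=0.1$.

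We show that $K_1=k[100\ \ 0]$, $K_2=-k[7\ \ 1]$ is a nominal design for all large $k$ and every $\bar\theta$. Put
$$\zeta=10x_{11},\quad\eta=x_{12},\quad\xi=x_{21}-2\zeta,\quad\chi=0.16x_{21}-0.1x_{22},$$
$$10V=1.25\zeta^2+\xi^2+\eta^2+\int_{t-\theta}^t\chi^2.$$
After $u_2-\psi$ is eliminated by the algebraic equation, $\mathcal DV-\Phi$ is a quadratic form in $(x,x_\theta,w)$ that does not depend on $k$. On the hyperplane $x_{22}+7x_{21}=100x_{11}$,
$$\begin{aligned}10(\mathcal DV-\Phi)={}&(2.5a-4.4816)\zeta^2+(1.2784-4a)\zeta\xi-2.7404\xi^2+2\xi\chi_\theta-0.95\chi_\theta^2\\&-3.92\eta^2-\eta(0.4\zeta+0.2\xi)+w(0.5\zeta-1.64\xi+1.94\eta)-10.48w^2.\end{aligned}$$
Use $2\xi\chi_\theta\le1.12\xi^2+0.9\chi_\theta^2$ and check the endpoints $a=\pm1$. This bounds the first line by $-0.4(\zeta^2+\xi^2)$. Young's inequality then bounds the whole form by $-0.1(\zeta^2+\xi^2)-2.4\eta^2-5.7w^2$.

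Adding a small multiple of $\int_{t-\theta}^t|x_2|^2$ to $V$ makes the form negative definite on the hyperplane. The sector bound and the algebraic equation give
$$|x_{22}+7x_{21}-100x_{11}|\le c\big(|x|+|x_\theta|+|w|\big)/k.$$
Hence (7) holds for large $k$.

**Case 1: $a=-1$.** This is the plant of [1], where $\bar\beta=0.02$, $\mu=0.16$ and delay bounds $0.5$ were used. Both theorems apply for every $\bar\beta<1$, every $\mu<1$, every finite delay bound and every $F$.

**Case 2: $a=0$.** The LMI of [1] is infeasible. Both theorems still apply for every $\bar\beta<1$.

**Case 3: $a=1$.** The LMI of [1] is again infeasible. The sector model is stabilizable exactly when $\bar\beta<e^{-0.2}\approx0.8187$. Since $\det(s\mathcal E-A_2-A_3)=1.06-s$, the truly saturated system is not mean-square stabilizable for any $\bar\beta>0$.

## V. CONCLUSIONS

For singular NCCSs with a nominal design, state-bounded attacks and $\bar\alpha>0$, mean-square stabilizability is decided by $\bar\beta e^{2ah}<1$ in the sector model. Under true saturation, with a regular open-loop pencil and small secondary data, it is decided by $a\le0$. Under (M), the nominal dissipativity margin is retained pathwise, for small disturbances in the saturated case. We have not optimized the transient constants, and we have not determined the thresholds for static controllers or the best margin when (M) fails.

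## VI. APPENDIX

### A. Proof of Lemma 2.2

(a) Use $z$ in place of $x_1$. Since $\mathcal Q\le0$, we have $\Phi\le C|w|(|x|+|w|)$. Changing $\tilde y_2$ changes $\dot V$ by at most $C|x||w|$. Hence, between jumps,
$$\dot V\le-\tfrac c2\big(|x|^2+|x_\theta|^2\big)+C|w|^2.$$
Add to $V$ a small multiple of $\int_{t-\bar\theta}^t(s-t+\bar\theta)(|x_2|^2+|\mathcal E\dot x_2|^2)ds$. Because $|\mathcal E\dot x_2|\le C(|x|+|x_\theta|+|w|)$, the result $\tilde V$ satisfies $\dot{\tilde V}\le-2\kappa\tilde V+C|w|^2$ for some $\kappa>0$. A jump increases $\tilde V^{1/2}$ by at most $C|\Delta_j|$. Integration gives $|z|+|\mathcal Ex_2|\le C(J+q)$.

Let $\xi$ and $\xi_\theta$ be the orthogonal projections of $x_2$ and $x_\theta$ onto $\ker\mathcal E$. Put $m=|z|+|\mathcal Ex_2|+|\mathcal Ex_\theta|+|w|$. When $m=0$, apply (7) with $0<\theta<\bar\theta$ to a history that vanishes except at $0$ and $-\theta$. This gives $|\xi|_{Q_a}\le\vartheta|\xi_\theta|_{Q_a}$ with a fixed $\vartheta<1$. Taking $\xi_\theta=0$ and $\psi=0$ shows that the algebraic block of $A_2+B_2K_2$ is invertible. So the pair is regular and impulse free.

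Fix $\vartheta'\in(\vartheta,1)$. There is $C$ such that the algebraic and sector constraints imply
$$|\xi|_{Q_a}\le\vartheta'|\xi_\theta|_{Q_a}+Cm.$$
Otherwise, violating points normalized by $|\xi|_{Q_a}=1$ would accumulate at a point with $m=0$ and $\vartheta'|\xi_\theta|_{Q_a}\le1$, which is impossible.

Decrease $\kappa$ so that $\vartheta'e^{\kappa\bar\theta}<1$. Multiply the last inequality by $e^{\kappa t}$ and take running suprema. Since $e^{\kappa t}(J+q+\sup_{[0,t]}|w|)$ is nondecreasing, (6) follows.

For $\psi=0$, the algebraic equation is a contraction for $\xi$ in the supremum norm. Eliminating $\xi$ leaves a linear Volterra equation, which has a unique solution. Finally, integrating (7) gives (4).

(b) Take $V=x^TX^{-T}\mathbf Ex+\int_{t-\theta}^t|x_2|_{\hat Q^{-1}}^2$. Its first term is a positive definite form in $\mathbf Ex$. The Schur complement of the LMI, evaluated at $(X^{-1}x,\hat Q^{-1}x_\theta,\psi/\tau,w)$, equals
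$$\mathcal DV-\Phi+\tau^{-1}\big(\epsilon|u_2|^2-|\psi|^2\big).$$
This gives (7). ∎

### B. Proof of Theorem 3.1

**Necessity.** This is the usual erasure argument. Take $w,f,\theta,\psi,\phi$ equal to zero and a fixed fault. Choose an arbitrarily small $v\ne0$ with $|e^{A_1t}v|\ge ce^{at}|v|$ for $t\ge0$, and let $x^\pm$ start from $x_1(0)=\pm v$.

On the event $\beta_0=\dots=\beta_{k-1}=1$, the controllers see identical data before $t_k$. Thus $x_1^+(t_k)-x_1^-(t_k)=2e^{A_1t_k}v$ on this event, and
$$\mathbb E|x_1^+(t_k)|^2+\mathbb E|x_1^-(t_k)|^2\ge2c^2\big(\bar\beta e^{2ah}\big)^k|v|^2.$$
The right side does not tend to zero if (9) fails.

**Sufficiency.** Choose $b>\max(1,e^{ah})$ with $\bar\beta b^2<1$. Use a Euclidean norm on $\mathbb R^n$ in which $\|e^{A_1h}\|<b$, adjusting $M_0$ and $\bar F$ accordingly.

We will choose parameters $L,U,M,N,\delta,\Lambda$, in this order. The constants $c,c_0,c_1$ do not depend on them. The constant $c_N$ may depend on $L$ and $N$.

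*Step 1: basic estimates.* Divide the steps into *epochs* $k_0<k\le k_0+N$. The first has $k_0=2d+L$, and there are no earlier jumps. Jumps will be called *resets*. Define
$$e=x_1-z,\qquad r(t)=\sum_{\text{resets }t_j\le t}e^{-\kappa(t-t_j)}\big(|\Delta_j|+|p_j|\big),\qquad S=|e|+r.$$
The controller knows $r$. A subscript $k$ denotes the value after step $k$, and a superscript minus the value just before it. Note that $J\le r$ and $S_k^-\le S_k$.

For a given epoch, let $\nu$ be the supremum of $q$ over $[t_{k_0-2d-L},t_{k_0+N}]$. On any subinterval of length $\ell$, we have $\int|w|\le\sqrt\ell\,e^{\kappa\ell}\nu$.

Between resets, $\dot e=A_1e+B_1(y_2-\tilde y_2)$, and the forcing is either $0$ or $B_1D_2w$. The jumps in $I_k$ have total size at most $e^{2\kappa dh}r_k^-$. Variation of constants therefore gives, for $s\in I_k$,
$$|e(s)|\le c(S_k^-+\nu),\qquad|e_k^-|\le c\big(|e(s)|+r_k^-+\nu\big).$$
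With (6) and (8), we obtain a constant $c_0\ge1$, valid for any reset rule, such that
$$|p_k|\le\bar FZ_k+c_0(S_k^-+\nu),\qquad Z_k\le c_0(r_k^-+\nu),\tag{14}$$
$$S_k^-\le c_0\big(|p_k|+Z_k+r_k^-+\nu\big)\quad\text{at clean steps}.\tag{15}$$
These bounds hold at every step with $v_{k-d}$ in place of $p_k$.

*Step 2: the reset rule.* The controller keeps a pool of *proposals*, counted with multiplicity, and empties it at the start of each epoch. At step $k$ it adds $L+1$ proposals, one for each possible age $i=0,\dots,L$ of the packet. Proposal $i$ is the solution of
$$\dot\xi=A_1\xi+B_1\tilde y_2,\qquad\xi(t_{k-d-i})=p_k.$$
There is an *alarm* at step $k$ if
$$|p_k|>\bar FZ_k+3c_0r_k^-.\tag{16}$$
At an alarm, the controller looks for a proposal $\xi$ in the pool such that

- $|\xi(t_k)-z_k^-|\le5c_0|p_k|$, and
- at least $M$ proposals in the pool lie within $\delta|p_k|$ of $\xi$ at time $t_k$.

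If there is one, it resets $z$ to $\xi(t_k)$ and removes $M$ of these supporting proposals. Ties are broken in a fixed order. An epoch therefore contains at most $(L+1)N/M$ resets.

Under (M) and zero initial data, $e=0$ until the first reset. Then (8) excludes every alarm, so $z\equiv x_1$. This proves (iii).

*Step 3: removing the disturbance.* By the choice of norm, (14) and the reset rule, there is $b_0<b$ such that
$$S_{k+1}^-\le b_0S_k+c\nu,\qquad S_k\le c(S_k^-+\nu).\tag{17}$$
If $S_{k_0}$, or some $S_k^-$ in the epoch, is at most $\Lambda\nu$, then $S_{k_0+N}\le C\nu$, with $C$ depending on $N$ and $\Lambda$.

In Steps 4 and 5, assume instead that all these values exceed $\Lambda\nu$. For large $\Lambda$, we then have $S_{k+1}^-\le bS_k$, and a reset multiplies $S$ by at most $c$.

*Step 4: clean packets control the error.* Call a clean step $k$ *young* if it is fresh, or if $v$ was updated at one of the indices $k-d-L,\dots,k-d$. Each young step contributes a *correct* proposal, namely the one with the true age. It stays within $c_N\nu$ of $x_1$ for the rest of the epoch.

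We first show that no alarm can follow, in the same epoch, a reset that removes a correct proposal. If such a reset occurs at step $j$, then $|e_j|\le\delta r_j+c_N\nu$. Let $k$ be the first later alarm. There is no reset in between, so after enlarging $c_N$ we have
$$|e_k^-|\le c_N(\delta r_k^-+\nu).$$
Take $\delta=1/(2c_N)$ and $\Lambda\ge2(c_N+1)$. Then $S_k^-+\nu\le\frac32r_k^-+\frac12S_k^-$, so $S_k^-+\nu\le3r_k^-$. Now (14) contradicts (16).

Let $T$ be the $M$th young step of the epoch, or $\infty$ if there is none. We claim that
$$S_k\le cr_k\quad\text{at every clean step }k\ge T\text{ of the epoch}.\tag{18}$$

If there is no alarm, (14) and (15) give $S_k\le c(r_k+\nu)$. The term in $\nu$ is absorbed for large $\Lambda$.

If there is an alarm, then $Z_k+r_k^-\le|p_k|$. For $\Lambda\ge2c_0$, (15) gives $S_k^-\le4c_0|p_k|$, and so $\nu\le4c_0|p_k|/\Lambda$. No correct proposal has been removed, so the pool contains at least $M$ of them. For large $\Lambda$, they lie within $2c_N\nu\le\delta|p_k|$ of one another and within $5c_0|p_k|$ of $z_k^-$. Hence a reset occurs, though possibly to a false proposal. In either case $r_k\ge|p_k|$ and $S_k\le cS_k^-\le4cc_0|p_k|$. This proves (18).

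*Step 5: a product bound.* Let $k_1<k_2<\cdots$ be the clean steps after $k_0$, and put $\ell_i=k_i-k_{i-1}$. Let $I$ be the number of them in the epoch. Put $R_0=S_{k_0}$ and, for $1\le i\le I$,
$$R_i=\begin{cases}\max\big(r_{k_i},|v_{k_i-d}|\big),&k_i<T,\\ r_{k_i},&k_i\ge T.\end{cases}$$
By (18), and by (14), (15) applied to $v$, we have $c^{-1}R_i\le S_{k_i}\le cR_i$.

Let $j_i$ be the number of resets in $(k_{i-1},k_i]$, and $j_{I+1}$ the number in $(k_I,k_0+N]$. Step 3 gives $c_1>1$ such that
$$R_i\le c_1^{1+j_i}b^{\ell_i}R_{i-1},\qquad S_{k_0+N}\le c_1^{1+j_{I+1}}b^{\ell_{I+1}}R_I.\tag{19}$$

Call $i\le I$ *exceptional* if $i=1$ or $k_i$ is one of the first $M$ young steps. There are at most $M+1$ such indices. Let $\chi_i=e^{-\kappa h}$ if $k_i$ is fresh, and $\chi_i=1$ otherwise.

If $i$ is not exceptional, $j_i=0$ and $\ell_i\le L$, then $R_i\le\chi_iR_{i-1}$. Indeed, there are two cases.

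- If $k_{i-1}\ge T$, then $R_i=e^{-\kappa h\ell_i}R_{i-1}$.
- Otherwise $k_i<T$ and $k_i$ is not young, hence not fresh. Since $\ell_i\le L$, we have $v_{k_i-d}=v_{k_{i-1}-d}$. Also $r$ has not increased, so $R_i\le R_{i-1}$.

For $U\ge c_1$, define
$$Y_i=\chi_i+c_1b^{\ell_i}\mathbf 1_{\{\ell_i>L\}}+c_1^2b^{\ell_i}/U.$$
Let $j_i'=j_i+1$ for exceptional $i$, and $j_i'=j_i$ otherwise. If $j_i'\ge1$, then $c_1^{1+j_i}\le(c_1^2/U)U^{j_i'}$. So in all cases $R_i\le U^{j_i'}Y_iR_{i-1}$.

Put $\omega=U^{(L+1)/M}>1$. The bound on the number of resets and (19) give
$$S_{k_0+N}\le c_1U^{M+1}\omega^Nb^{\ell_{I+1}}\Big(\prod_{i\le I}Y_i\Big)S_{k_0}.$$
Since $\ell_1+\dots+\ell_{I+1}>N$, the right side is at most $\Theta S_{k_0}$, where
$$\Theta=c_1U^{M+1}\omega^{-N}\sum_{l\ge0}(\omega^2b)^{\ell_{l+1}}\prod_{i\le l}\omega^{2\ell_i}Y_i.$$
Together with Step 3, this proves on every sample path that
$$S_{k_0+N}\le\Theta S_{k_0}+C\nu.\tag{20}$$
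The factor $\Theta$ depends only on the Bernoulli variables, and not on the attacker's choices.

*Step 6: expectations.* Write $\|\cdot\|_2$ for the mean-square norm. The pairs $(\ell_i,\chi_i)$ are independent and identically distributed, with $\Pr\{\ell_i=l\}=(1-\bar\beta)\bar\beta^{l-1}$. Since $\bar\beta b^2<1$, we have $\|b^{\ell_1}\|_2<\infty$. Since $\bar\alpha>0$, we have $\|\chi_1\|_2<1$.

Choose $L$ and $U$ so large that $\|Y_1\|_2<1$. As $M\to\infty$, $\omega$ decreases to $1$. By dominated convergence we can fix $M$ with
$$\bar\beta\omega^4b^2<1,\qquad\|\omega^{2\ell_1}Y_1\|_2<1.$$
Independence and Minkowski's inequality give
$$\|\Theta\|_2\le c_1U^{M+1}\omega^{-N}\,\frac{\|(\omega^2b)^{\ell_1}\|_2}{1-\|\omega^{2\ell_1}Y_1\|_2},$$
which tends to zero as $N\to\infty$.

Of the Bernoulli pairs on which $\Theta$ depends, $d$ are $\mathcal F_{t_{k_0}}$-measurable and the others are independent of $\mathcal F_{t_{k_0}}$. Let $\pi_1$ be the least positive probability of a value of one pair. Then
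$$\mathbb E[\Theta^2\mid\mathcal F_{t_{k_0}}]\le\pi_1^{-d}\,\mathbb E\Theta^2.$$
Fix $N$ so that this is at most $1/8$, and then fix $\delta$ and $\Lambda$ as required in Steps 3–5. By (20),
$$\mathbb ES_{k_0+N}^2\le\tfrac14\mathbb ES_{k_0}^2+C\nu^2.\tag{21}$$

*Step 7: conclusion.* At the start of the first epoch, $S\le C(|x_1(0)|+\|w\|_{L_2})$. By (6) and (17), $|x_1|\le C(S_{k_0}+\nu)$ throughout each epoch. When $w=0$, the same bound holds for $|x_2|$.

If $w=0$, then $\nu\le Ce^{-\kappa t_{k_0}}\|\phi\|$, and iterating (21) proves (10). Regularity and impulse freeness are part of Definition 2.1, so (i) holds.

For zero initial data, the sum of $\nu^2$ over all epochs is at most $C\|w\|_{L_2}^2$. Summing (21) gives $\mathbb E\int_0^\infty|x_1|^2\le C\|w\|_{L_2}^2$, which proves (ii). ∎

## REFERENCES

[1] S. Murugesan and Y.-C. Liu, "Mixed-triggered reliable control for singular networked cascade control systems with randomly occurring cyber attack," arXiv:1903.01024, 2019.

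[2] Z. Du, D. Yue and S. Hu, "H-infinity stabilization for singular networked cascade control systems with state delay and disturbance," *IEEE Trans. Ind. Informat.*, vol. 10, 2014.

[3] J. Liu, Y. Gu, X. Xie, D. Yue and J. H. Park, "Hybrid-driven-based $H_\infty$ control for networked cascade control systems with actuator saturations and stochastic cyber attacks," *IEEE Trans. Syst., Man, Cybern.: Syst.*, vol. 49, pp. 2452–2463, 2019.

[4] M. Sathishkumar and Y.-C. Liu, "Hybrid-triggered reliable dissipative control for singular networked cascade control systems with cyber-attacks," *J. Franklin Inst.*, vol. 357, 2020.

[5] N. Zhao, P. Shi, W. Xing and R. K. Agarwal, "Resilient event-triggered control for networked cascade control systems under denial-of-service attacks and actuator saturation," *IEEE Syst. J.*, vol. 16, pp. 1114–1122, 2022.

[6] D. Ding, Z. Wang, Q.-L. Han and G. Wei, "Security control for discrete-time stochastic nonlinear systems subject to deception attacks," *IEEE Trans. Syst., Man, Cybern.: Syst.*, vol. 48, pp. 779–789, 2018.

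[7] B. Sinopoli et al., "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] V. Gupta, B. Hassibi and R. M. Murray, "Optimal LQG control across packet-dropping links," *Syst. Control Lett.*, vol. 56, 2007.

[9] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, pp. 1454–1467, 2014.

[10] H. J. Sussmann, E. D. Sontag and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[11] D. Chatterjee, S. Amin, P. Hokayem, J. Lygeros and S. S. Sastry, "Mean-square boundedness of stochastic networked control systems with bounded control inputs," arXiv:1004.0793, 2010.

[12] L. A. Montestruque and P. J. Antsaklis, "On the model-based control of networked systems," *Automatica*, vol. 39, 2003.

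[13] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[14] P. Elias, "List decoding for noisy channels," MIT Research Laboratory of Electronics, Tech. Rep. 335, 1957.

[15] E. Fridman, "Stability of linear descriptor systems with delay: a Lyapunov-based approach," *J. Math. Anal. Appl.*, vol. 273, 2002.
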